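# Minimax Risk Decomposition for Deep Jump Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a piecewise smooth function of an unknown low-dimensional feature map can be predicted. This is the model behind the Deep Jump Gaussian Process (DJGP) of Xu and Park, whose risk bound leaves the gating and projection errors unquantified and contains the noise variance as an additive term. We construct a multiscale DJGP and bound its risk by four explicit powers of the sample size. The bound assumes nothing about the accuracy of the learned gates or projections, has no logarithmic factor, and adapts to the latent dimension and to all smoothness levels. A matching lower bound shows that all four terms are necessary. For the original DJGP predictor, we also remove the noise term, reduce the gating error from $\epsilon_n^{2/3}$ to $\epsilon_n$, and allow an over-specified latent dimension.

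## 1 Introduction

This paper studies the prediction risk of surrogate models for discontinuous responses with many inputs. Phase changes, fracture and saturation all produce such responses, and they are often driven by a few hidden features. A natural model is $F=f\circ g$, where $g$ maps $D$ inputs smoothly to $K$ features and $f$ is smooth except across unknown boundaries.

The Jump Gaussian Process (Park, 2022) fits a local Gaussian process (GP) to the neighbors that a gate assigns to the regime of the target. The DJGP (Xu and Park, 2025) adds a layer of locally linear projections with a GP prior. Its main theorem bounds the risk by that of a $K$-dimensional oracle GP plus several error terms. However, the gating and projection errors enter as inputs to the theorem, and the bound never falls below the noise variance. It therefore gives no rate of convergence, and it leaves open when the difficulty is governed by $K$.

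Rates are well understood when there is no feature map (Korostelev and Tsybakov, 1993). For $\beta$-smooth pieces and $\gamma$-smooth boundaries in $D$ dimensions, Imaizumi and Fukumizu (2022) attain the optimal rate $N^{-2\beta/(2\beta+D)}+N^{-\gamma/(\gamma+D-1)}$ up to logarithms. These results cannot exploit latent structure.

Rates are also known for compositions without jumps (Juditsky, Lepski and Tsybakov, 2009; Schmidt-Hieber, 2020), including those on low-dimensional sets (Nagler and Langer, 2026). Deep GP priors attain compositional rates up to logarithms (Finocchio and Schmidt-Hieber, 2023; Castillo and Randrianarisoa, 2024). These analyses rely on continuity of the outer function. Closest to our model, Petersen and Voigtlaender (2018) approximate a piecewise smooth function of a smooth feature map at a $K$-dimensional rate. Theirs is an approximation result, and it does not give the statistical price of a feature map of finite smoothness. To our knowledge, the minimax rate of the combined model has not been determined.

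Our approach gives the projection, the gates and the regional functions multiscale Gaussian priors. The main observation is that $g$ has to be learned at two accuracies: a moderate one everywhere, and another one near the preimage of the jump set. A single Gaussian prior provides both without knowing where that set is. This yields the exact minimax rate for all Hölder exponents.

Section 2 reviews the model and the existing bound. Section 3 defines the multiscale DJGP, Section 4 states the results, and Section 5 concludes. Appendices A–C contain the proofs.

## 2 Review

### 2.1 Piecewise Continuous Surrogates with Latent Structure

We observe $N$ independent copies $(x_i,y_i)$ of $(x,y)$, where $x$ has law $P$ on $[0,1]^D$ and
$$
y=F(x)+\varepsilon,\qquad F=f\circ g,\qquad g:[0,1]^D\to[0,1]^K .
$$
Gate functions $h_1,\dots,h_J$ divide the latent cube into regions, and each region has its own function:
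$$
f(z)=f_{m(z)}(z),\qquad m(z)=\big(\mathbb 1\{h_j(z)\ge0\}\big)_{j=1}^J\in\{0,1\}^J .
$$
The noise satisfies $\mathbb E[e^{t\varepsilon}\mid x]\le e^{\sigma^2t^2/2}$ for all real $t$, so it may be heteroscedastic. For an independent target $x_*\sim P$, the risk of a predictor $\widehat F$ is
$$
\mathcal R=\mathbb E\big[\{\widehat F(x_*)-F(x_*)\}^2\big].
$$

### 2.2 The Local DJGP Predictor

Relabel the $n$ nearest neighbors of $x_*$ as $x_1,\dots,x_n$, and let $\rho$ be their largest distance from $x_*$. Let $r_i\in\{0,1\}$ indicate whether $g(x_i)$ lies in the region of $g(x_*)$.

The DJGP uses a kernel $a\kappa(\|z-z'\|_2)$ on $\mathbb R^Q$ with $\kappa(0)=1$. Denote its reproducing kernel Hilbert space (RKHS) by $\mathcal H$ and its feature map by $\Phi$. Training produces:

- a mean $\mu$ and a noise variance $\lambda$;
- responsibilities $w_i\in[0,1]$;
- a law $q$ for a projection matrix $W\in\mathbb R^{Q\times D}$.

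Let $\mathcal S\subseteq\mathcal H$ be the span of the features of the inducing inputs. Put $z_i=W(x_i-x_0)$ for $i\in\{1,\dots,n,*\}$, where $x_0$ is the chosen origin. The prediction is
$$
\widehat\mu_*=\mu+\mathbb E_q\widehat u(z_*),\qquad
\widehat u=\arg\min_{u\in\mathcal S}\ \sum_{i=1}^n w_i\,\mathbb E_q\{y_i-\mu-u(z_i)\}^2+\lambda\|u\|_{\mathcal H}^2 .\tag{1}
$$
This is the analytic predictive mean of Xu and Park whenever their variational objective is stationary in the inducing mean. Indeed, at the optimal responsibilities, the part of their objective that involves this mean is $-1/(2\lambda)$ times the criterion in (1). The choice $\mathcal S=\mathcal H$, with binary weights and a point mass $q$, gives a full local GP.

For $Q=K$, a bounded Hessian of $g$, bounded responses and further regularity conditions, their main theorem states that
$$
\mathcal R\lesssim \mathcal E_{\rm approx}+KD\,T+\mathbb E\|\overline W-W_*\|_F^2+\mathbb E\rho^4+\sigma^2+\epsilon_n^{2/3}+\mathrm{GP}_{\rm oracle}.\tag{2}
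$$
Here $W_*=g'(x_*)$, $\overline W$ is the learned conditional-mean projection, and $T$ is the inducing error of the projection GP. The number $\epsilon_n$ is an assumed bound on the expected fraction of wrong hard labels. The term $\mathcal E_{\rm approx}$ is the mean squared distance to a full local GP reference, and $\mathrm{GP}_{\rm oracle}$ is the risk of a local GP that knows the latent coordinates and the labels. The constants may depend on $n$.

## 3 Multiscale Deep Jump Gaussian Process

We keep the two-layer architecture and make three changes. The priors are multiscale, the gates and regional GPs are shared by all targets, and each observation enters the likelihood once.

### 3.1 Local Approximation

For $x\in[0,1]^p$, let $I_l(x)$ be the dyadic cube of side $2^{-l}$ containing $x$. We call $l$ its level and write $c_I$ for the lower corner of a cube $I$. The *multiscale field* of regularity $\zeta>0$ and depth $L$ is the Gaussian process
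$$
G(x)=\sum_{l=0}^L2^{-l\zeta}\sum_{|\mathbf k|<\zeta}\xi_{I_l(x),\mathbf k}\,\big\{2^l(x-c_{I_l(x)})\big\}^{\mathbf k},\tag{3}
$$
where $\mathbf k$ runs over multi-indices and the coefficients $\xi_{I,\mathbf k}$ are independent standard normal variables. This is a piecewise polynomial version of the multiresolution GP of Fox and Dunson (2012). For $1<\zeta\le2$, a vector of such fields equals $b+Wx$ on each finest cube. As in the DJGP, the matrices $W$ are jointly Gaussian and correlated across locations.

The prior $\Pi$ first draws six independent positive integers $Q,J',L,k_g,k_h,k_f$, each equal to $k$ with probability $1/\{k(k+1)\}$. It then draws independent fields of depth $L$:

- projections $G_1,\dots,G_Q$ on $[0,1]^D$, of regularity $k_g/\lceil\log N\rceil$;
- gates $H_1,\dots,H_{J'}$ on $[0,1]^Q$, of regularity $k_h/\lceil\log N\rceil$;
- regional functions $U_m$, $m\in\{0,1\}^{J'}$, on $[0,1]^Q$, of regularity $k_f/\lceil\log N\rceil$.

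Let $\theta$ collect the integers and the coefficients. Let $\widetilde g$ be $(G_1,\dots,G_Q)$ clipped coordinatewise to $[0,1]$, and put
$$
F_\theta(x)=U_{\widetilde m(\widetilde g(x))}(\widetilde g(x)),\qquad \widetilde m(z)=\big(\mathbb 1\{H_j(z)\ge0\}\big)_{j=1}^{J'} .
$$

### 3.2 Variational Inference

Fix a working noise level $\tau>\sigma$. Up to a constant, the evidence lower bound of a law $q$ on $\theta$ is
$$
\mathcal L(q)=-\frac1{2\tau^2}\,\mathbb E_q\sum_{i=1}^N\{y_i-F_\theta(x_i)\}^2-\mathrm{KL}(q\,\|\,\Pi).
$$
Let $\mathcal M$ be the mean-field family of laws that fix the six integers and make the coefficients independent. We allow any data-dependent law $\widehat q$, together with a random variable $\Delta\ge0$, such that
$$
\mathcal L(\widehat q)\ge\mathcal L(q)-\Delta\qquad\text{for all }q\in\mathcal M .
$$
The exact posterior maximizes $\mathcal L$ over all laws, so it has $\Delta=0$. The same is true of a maximizer over $\mathcal M$.

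### 3.3 Prediction

Let $[\,\cdot\,]_B$ denote clipping to $[-B,B]$. The predictor is
$$
\widehat F(x)=\mathbb E_{\widehat q}\,[F_\theta(x)]_B .\tag{4}
$$
Its only tuning constants are $\tau$ and $B$.

## 4 Theoretical Results

### 4.1 Minimax Risk Decomposition

For $s>0$, write $\bar s=\min(s,1)$. Let $C^s(A)$ consist of the functions on a unit cube whose derivatives of order less than $s$ are bounded by $A$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $A$. Distances and balls refer to the maximum norm, except in the results on the local predictor (1).

**Assumption 1 (Smoothness).** For some $\alpha,\beta,\gamma>0$, the coordinates of $g$ lie in $C^\alpha(A)$, every $f_m$ lies in $C^\beta(A)$, and every $h_j$ lies in $C^\gamma(A)$.

**Assumption 2 (Design dimension).** For an integer $1\le d\le D$, every closed ball of radius $r\le1$ centered in the support $\mathcal X$ of $P$ has probability at least $r^d/A$.

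**Assumption 3 (Margin).** For every $j$ and every $t>0$,
$$
\mathrm{Leb}\{z\in[0,1]^K:|h_j(z)|\le t\}\le At,\qquad P\{x:|h_j(g(x))|\le t\}\le At .
$$

A bounded Hessian corresponds to $\alpha=2$. Assumption 2 holds with $d=D$ for a density bounded below on the cube, and it also covers designs on $d$-dimensional manifolds.

Assumption 3 concerns the true function only. It requires neither a minimal jump size nor a rank condition on $g'$. If $g(x)$ has a bounded density, its second inequality follows from the first, with a larger constant. Rough boundaries are allowed as well. If the $t$-neighborhood of a region's boundary has volume $O(t^\gamma)$ with $\gamma\le1$, the signed $\gamma$th power of the distance to that boundary is a gate satisfying the first inequality.

**Theorem 1 (Risk decomposition).** *Under Assumptions 1–3, with $\tau>\sigma$, $B\ge A$ and $N\ge3$, the predictor (4) satisfies*
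$$
\begin{aligned}
\mathcal R\lesssim\ &\underbrace{N^{-\frac{2\beta}{2\beta+K}}}_{\text{oracle regression}}
+\underbrace{N^{-\frac{\gamma}{\gamma+K-\bar\gamma}}}_{\text{gating}}
+\underbrace{N^{-\frac{2\alpha\bar\beta}{2\alpha\bar\beta+d}}}_{\text{projection within regions}}\\
&+\underbrace{N^{-\frac{\alpha\bar\gamma}{\alpha\bar\gamma+d-\bar\alpha\bar\gamma}}}_{\text{projection at the jumps}}
+\underbrace{\mathbb E\Delta/N}_{\text{optimization}} .
\end{aligned}\tag{5}
$$
*The constant depends only on $\alpha,\beta,\gamma,K,J,d,D,A,B,\sigma,\tau$.*

Write $\varphi_N$ for the sum of the first four terms. The exact posterior has risk $O(\varphi_N)$ without knowing $\alpha,\beta,\gamma,K,J$ or $d$. No method does better.

**Theorem 2 (Lower bound).** *Let $\alpha,\beta,\gamma>0$, $J\ge1$ and $1\le K\le d\le D$. Let $P$ be uniform on $[0,1]^d\times\{0\}^{D-d}$, and let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $x$. If $A$ exceeds a constant depending only on $\alpha,\beta,\gamma,d$, then*
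$$
\inf_{\widehat F}\ \sup_F\ \mathcal R\gtrsim\varphi_N ,
$$
*where the infimum is over all predictors and the supremum is over all $F$ satisfying Assumptions 1 and 3.*

The exponent $s/(s+b)$ increases with $s/b$. Comparing these ratios for the four terms gives the following criterion.

**Corollary 1.** *In the setting of Theorem 2, let $\alpha,\beta,\gamma\ge1$ and $d\ge2$. The minimax risk is of order*
$$
N^{-\frac{2\beta}{2\beta+K}}+N^{-\frac{\gamma}{\gamma+K-1}}+N^{-\frac{\alpha}{\alpha+d-1}} .
$$
*It has the order of the two latent terms if and only if*
$$
\alpha\ge(d-1)\min\Big\{\frac{2\beta}{K},\frac{\gamma}{K-1}\Big\},
$$
*where $\gamma/0=\infty$.*

In this range, the cost of learning the projection is determined by the jumps. For $\alpha=2$ and $\beta,\gamma\ge2$, the minimax risk is of order $N^{-2/(d+1)}$ for every $K\le d$. The hard instances have two constant regions separated by a latent hyperplane. Thus a bounded Hessian does not make the problem $K$-dimensional. That requires a smoother map or a design of low dimension.

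**Remark 1 (Comparison with earlier rates).** Treating $F$ as a generic piecewise smooth function gives, when that theory applies, the rate of Imaizumi and Fukumizu with smoothness indices $\min(\alpha,\beta)$ and $\min(\alpha,\gamma)$. For $K=2$, $d=D=10$, $\alpha=9$ and $\beta=\gamma=2$, this is $N^{-2/11}$, whereas $\varphi_N\asymp N^{-1/2}$. Approximating $g$ equally well everywhere, as layerwise analyses do, gives the fourth exponent $\alpha\bar\gamma/(\alpha\bar\gamma+d)$. Theorem 1 strictly improves it.

**Remark 2 (Oracle regression rate).** An RKHS ball of a Matérn kernel with noninteger smoothness $\nu_M$ lies in a $C^{\nu_M}$ ball, by Sobolev embedding. The first term of (5) is then $N^{-2\nu_M/(2\nu_M+K)}$. Xu and Park obtain this exponent for their oracle term, up to logarithms, with the number of same-region neighbors in place of $N$. For the squared-exponential kernel, any $\beta$ may be used.

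### 4.2 The Local Predictor

We next sharpen (2) for the original predictor. Assumptions 1–3 are not needed here. Suppose that $Q\ge K$, $\|\nabla^2g\|\le M_g$, $|y_i-\mu|\le B_y$ for $i\le n$, and
$$
\|\Phi(z)-\Phi(z')\|_{\mathcal H}\le\sqrt a\,L_\kappa\|z-z'\|_2 .
$$
The squared-exponential kernel has $L_\kappa=1$.

Let $\mu_*^\circ$ be the GP posterior mean at $g(x_*)$ based on $\{(g(x_i),y_i):r_i=1\}$, with the same $\mu,a,\lambda$ as in (1). Denote its risk by $\mathrm{GP}_{\rm oracle}$. With $\mathcal P$ the orthogonal projection onto $\mathcal S$, define
$$
\eta=\frac1n\sum_{i=1}^n|w_i-r_i|,\qquad
\nu^2=\max_i\frac{\mathbb E_q\|\Phi(z_i)-\mathcal P\Phi(z_i)\|_{\mathcal H}^2}{a},
$$
$$
\delta^2=\min_O\mathbb E_q\|W-OW_*\|_{\rm op}^2,\qquad \rho_0=\max_i\|x_i-x_0\|_2 .
$$
The maxima include $i=*$, and $O$ ranges over $Q\times K$ matrices with orthonormal columns. The relative inducing residual $\nu^2$ is computable from the fit.

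**Theorem 3 (Local risk decomposition).** *For every data set, however the ingredients of (1) were learned,*
$$
|\widehat\mu_*-\mu_*^\circ|\le4B_y\Big(1+\frac{na}{\lambda}\Big)^{3/2}\Big\{\eta+\nu+L_\kappa\rho_0\delta+\tfrac12L_\kappa M_g\rho^2\Big\}.\tag{6}
$$
*If $a/\lambda$ is bounded by a constant, then*
$$
\sqrt{\mathcal R}\le\sqrt{\mathrm{GP}_{\rm oracle}}+C\big\{\mathbb E\eta^2+\mathbb E\nu^2+\mathbb E[\rho_0^2\delta^2]+\mathbb E\rho^4\big\}^{1/2},\tag{7}
$$
*where $C$ depends only on that constant and on $n,B_y,L_\kappa,M_g$.*

The bound (7) covers soft gates, random projections and inducing points directly, so it needs no reference predictor.

For a termwise comparison with (2), take $Q=K$ and apply (7) to a full local GP reference with hard labels and projection $W$. Then $\nu=0$ and $\mathbb E\eta^2\le\mathbb E\eta\le\epsilon_n$. By stationarity of the kernel we may take $x_0=x_*$. The triangle inequality gives, for the implemented predictor,
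$$
\sqrt{\mathcal R}\le\sqrt{\mathrm{GP}_{\rm oracle}}+\sqrt{\mathcal E_{\rm approx}}+C\big\{\epsilon_n+\mathbb E[\rho^2\|W-W_*\|_F^2]+\mathbb E\rho^4\big\}^{1/2}.
$$
The term $\sigma^2$ is gone, $\epsilon_n^{2/3}$ has become $\epsilon_n$, the projection error gains a factor $\rho^2$, and the oracle term has constant one.

The first power of $\epsilon_n$ is the best possible for the distance to the oracle. If an otherwise exact fit discards all neighbors with probability $\epsilon_n$, independently of the data, then $\mathbb E(\widehat\mu_*-\mu_*^\circ)^2=\epsilon_n\,\mathbb E(\mu-\mu_*^\circ)^2$.

## 5 Conclusion

We determined the minimax risk of the model underlying the DJGP and showed that a two-layer Gaussian construction attains it adaptively. The four terms of the rate measure the costs of latent regression, gating, projection within regions, and projection at the jumps. We also sharpened the risk decomposition of the original predictor.

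**Limitations.** Theorem 1 concerns the multiscale predictor. For the original training algorithm, Theorem 3 still depends on the quality of the fitted gates and projections. We do not give a polynomial-time method that makes $\Delta$ small. The constants in Theorem 1 can grow exponentially with $D$, and we report no numerical experiments.

## Appendix A. Proof of Theorem 1

Throughout, $c$ and $C$ denote positive constants that do not depend on $N$ or on the member of the function class.

### A.1 A Variational Risk Bound

The first lemma is a standard argument (Zhang, 2006; Alquier and Ridgway, 2020), included for completeness.

**Lemma 1.** *If $|F|\le B$, then for every nonrandom $q\in\mathcal M$,*
$$
\mathcal R\lesssim\mathbb E_q\|F_\theta-F\|_{L^2(P)}^2+\frac{\mathrm{KL}(q\|\Pi)+\mathbb E\Delta}{N}.
$$

*Proof.* Put $e_\theta=F_\theta-F$, $c_0=(\tau^2-\sigma^2)/(2\tau^4)$, and
$$
\ell(\theta)=\frac1{2\tau^2}\sum_{i=1}^N\{e_\theta(x_i)^2-2\varepsilon_ie_\theta(x_i)\},\qquad V(\theta)=\int(1-e^{-c_0e_\theta^2})\,dP .
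$$
The noise condition gives $\mathbb Ee^{-\ell(\theta)}\le\{1-V(\theta)\}^N\le e^{-NV(\theta)}$. Hence $\mathbb E\int e^{NV-\ell}\,d\Pi\le1$. The Donsker–Varadhan inequality gives
$$
\mathbb E_{\widehat q}(NV-\ell)-\mathrm{KL}(\widehat q\|\Pi)\le\log\int e^{NV-\ell}\,d\Pi ,
$$
and the right side has nonpositive expectation by Jensen's inequality. The quantity $\mathbb E_q\ell+\mathrm{KL}(q\|\Pi)$ differs from $-\mathcal L(q)$ by a term free of $q$. Therefore
$$
N\,\mathbb E\,\mathbb E_{\widehat q}V\le\mathbb E\{\mathbb E_{\widehat q}\ell+\mathrm{KL}(\widehat q\|\Pi)\}
\le\frac N{2\tau^2}\mathbb E_q\|e_\theta\|_{L^2(P)}^2+\mathrm{KL}(q\|\Pi)+\mathbb E\Delta .
$$
Finally, $([F_\theta]_B-F)^2\le\min(e_\theta^2,4B^2)\le C(1-e^{-c_0e_\theta^2})$. Jensen's inequality applied to (4) completes the proof. ∎

### A.2 Prior Mass at Variable Resolution

A *tree* is a set $\mathcal T$ of dyadic cubes of levels at most $L$ that contains the unit cube and the parent of each of its other members. Let $l_{\mathcal T}(x)$ be the largest $l$ with $I_l(x)\in\mathcal T$. For $I\in\mathcal T$, let $e(I)$ be the number of generations between $I$ and its deepest descendant in $\mathcal T$.

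Refining only near a boundary is a familiar device (Donoho, 1999; Scott and Nowak, 2006). The next lemma shows that the Gaussian prior (3) pays only for the cubes that are refined.

**Lemma 2.** *Let $u\in C^s(A)$ on $[0,1]^p$. Let $G$ be the field (3), with $s\le\zeta\le\lceil s\rceil$ and $(\zeta-s)L\le C_0$. For every tree $\mathcal T$ there is an event $E$, which restricts each coefficient to an interval, such that*
$$
|G(x)-u(x)|\le C_*2^{-s\,l_{\mathcal T}(x)}\quad\text{on $E$ for all $x$},\qquad
-\log\Pr(E)\le C\sum_{I\in\mathcal T}\{1+e(I)\}.
$$
*The constants $C_*$ and $C$ depend only on $s,p,A,C_0$. In particular, they do not depend on $\mathcal T$.*

*Proof.* Let $p_I$ be the Taylor polynomial of $u$ at $c_I$ of degree $\lceil s\rceil-1=\lceil\zeta\rceil-1$. If $I$ has level $l$, then $|u-p_I|\le C2^{-ls}$ on $I$. Let $I^-$ be the parent of $I$, with $p_{I^-}=0$ for the unit cube. Then $|p_I-p_{I^-}|\le C2^{-ls}$ on $I$. By equivalence of norms on polynomials of bounded degree,
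$$
p_I(x)-p_{I^-}(x)=2^{-l\zeta}\sum_{|\mathbf k|<\zeta}t_{I,\mathbf k}\{2^l(x-c_I)\}^{\mathbf k},\qquad|t_{I,\mathbf k}|\le C2^{l(\zeta-s)}\le C .
$$
Define $E$ by two rules.

1. If $I\in\mathcal T$, require $|\xi_{I,\mathbf k}-t_{I,\mathbf k}|\le2^{-(s+1)e(I)}$.
2. If $I\notin\mathcal T$ lies $j\ge1$ generations below its deepest ancestor in $\mathcal T$, require $|\xi_{I,\mathbf k}|\le j+1$.

Fix $x$ and put $l_*=l_{\mathcal T}(x)$. The Taylor increments up to level $l_*$ telescope to $p_{I_{l_*}(x)}$. Also $e(I_l(x))\ge l_*-l$ for $l\le l_*$. On $E$, therefore,
$$
|G(x)-u(x)|\le C2^{-sl_*}+C\sum_{l\le l_*}2^{-sl}2^{-(s+1)(l_*-l)}+C\sum_{j\ge1}(j+1)2^{-s(l_*+j)}\le C_*2^{-sl_*}.
$$

Since the $t_{I,\mathbf k}$ are bounded, a constraint of the first kind has negative log-probability at most $C\{1+e(I)\}$. A constraint of the second kind has negative log-probability at most $4e^{-(j+1)^2/2}$. Each member of $\mathcal T$ has at most $2^{jp}$ descendants in generation $j$, and $\sum_j2^{jp}e^{-(j+1)^2/2}<\infty$. The second rule thus costs at most $C|\mathcal T|$ in total. Independence of the coefficients finishes the proof. ∎

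We apply the lemma to unions of boundedly many trees $\mathcal T_i$. Suppose that $\mathcal T_i$ has depth at most $L_i$ and at most $C2^{lb_i}$ cubes at level $l$, where $b_i\ge0$. A deepest descendant of a cube $I$ in the union belongs to some $\mathcal T_i$, which then contains $I$ as well. Consequently,
$$
\sum_{I\in\bigcup_i\mathcal T_i}\{1+e(I)\}\le C\sum_i\sum_{l\le L_i}2^{lb_i}(1+L_i-l)\le C\sum_i\{2^{L_ib_i}+(1+L_i)^2\}.\tag{8}
$$

### A.3 Combining the Layers

**Step 1: depths and hyperparameters.** Write $\varphi=\varphi_N=\sum_{i=1}^4N^{-s_i/(s_i+b_i)}$, where
$$
\begin{aligned}
(s_1,b_1)&=(2\beta,\,K), & (s_2,b_2)&=(\gamma,\,K-\bar\gamma),\\
(s_3,b_3)&=(2\alpha\bar\beta,\,d), & (s_4,b_4)&=(\alpha\bar\gamma,\,d-\bar\alpha\bar\gamma).
\end{aligned}\tag{9}
$$
Let $L_i$ be the least nonnegative integer with $2^{-s_iL_i}\le\varphi$. Then $L_i\le C\log N$. Since $\varphi^{1+b_i/s_i}\ge1/N$ and $N\varphi\ge N^{K/(2\beta+K)}$,
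$$
2^{L_ib_i}+(1+L_i)^2\le C(1+\varphi^{-b_i/s_i}+\log^2N)\le CN\varphi .\tag{10}
$$

Choose $Q=K$, $J'=J$ and $L=1+\max_iL_i$. Choose $k_g,k_h,k_f$ by rounding up $\alpha\lceil\log N\rceil$, $\gamma\lceil\log N\rceil$ and $\beta\lceil\log N\rceil$, respectively. This choice has negative log prior probability at most $C\log N\le CN\varphi$. All three regularities satisfy the hypotheses of Lemma 2 with $C_0$ independent of $N$. Let $C_*$ be the largest of the three resulting constants.

**Step 2: regional functions.** Apply Lemma 2 to each $U_m$ and $f_m$, using all cubes up to level $L_1$. There are $2^{lb_1}$ cubes at level $l$. On the resulting events,
$$
\|U_m-f_m\|_\infty\le C_*\sqrt\varphi .\tag{11}
$$

**Step 3: gates.** For each $j$, take the unit cube and all cubes of levels $l\le L_2$ that contain a point $z$ with
$$
|h_j(z)|\le2^\gamma C_*2^{-\gamma l}.
$$
These form a tree $\mathcal T$, because the threshold decreases with $l$. As $h_j$ is $\bar\gamma$-Hölder, each such cube lies in $\{|h_j|\le C2^{-\bar\gamma l}\}$. By Assumption 3, there are at most $C2^{lb_2}$ of them at level $l$.

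Apply Lemma 2 to $H_j$ and $h_j$, and fix $z$. If $l_{\mathcal T}(z)<L_2$, the next cube containing $z$ is not in the tree. Then
$$
|h_j(z)|>C_*2^{-\gamma l_{\mathcal T}(z)}\ge|H_j(z)-h_j(z)|.
$$
If $l_{\mathcal T}(z)=L_2$, then $|H_j(z)-h_j(z)|\le C_*\varphi$. In both cases,
$$
|h_j(z)|>C_*\varphi\quad\Longrightarrow\quad\operatorname{sign}H_j(z)=\operatorname{sign}h_j(z).\tag{12}
$$

**Step 4: projection.** We first count cubes. Let $V\subseteq\mathcal X$, and choose a point of $V$ in each level-$l$ cube that meets $V$. The balls of radius $2^{-l}$ around these points cover any point at most $4^D$ times. By Assumption 2, the number of these cubes is at most
$$
4^DA\,2^{ld}\,P\{x:\operatorname{dist}(x,V)\le2^{-l}\}.\tag{13}
$$

Choose $C_1$ so that $\|z-z'\|\le C_*t$ implies $|h_j(z)-h_j(z')|\le C_1t^{\bar\gamma}$ for all $j$ and $t>0$. We use two kinds of trees.

- The tree $\mathcal T_3$ consists of the cubes of levels $l\le L_3$ that meet $\mathcal X$. By (13), it has at most $C2^{lb_3}$ cubes at level $l$.
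- The tree $\mathcal T_{4,j}$ consists of the unit cube and the cubes of levels $l\le L_4$ that contain some $x\in\mathcal X$ with $|h_j(g(x))|\le2^{1+\alpha\bar\gamma}C_12^{-\alpha\bar\gamma l}$.

The function $h_j\circ g$ is $\bar\alpha\bar\gamma$-Hölder. Hence $|h_j\circ g|\le C2^{-\bar\alpha\bar\gamma l}$ within distance $2^{-l}$ of the points that define level $l$ of $\mathcal T_{4,j}$. By (13) and Assumption 3, that level has at most $C2^{lb_4}$ cubes.

Apply Lemma 2 to every coordinate of $g$ with the union of all these trees, and write $l(x)$ for its level function. Clipping cannot increase the error, so $\|\widetilde g(x)-g(x)\|\le C_*2^{-\alpha l(x)}$. For $x\in\mathcal X$ we have $l(x)\ge L_3$, and therefore
$$
|f_m(\widetilde g(x))-f_m(g(x))|\le C2^{-\alpha\bar\beta L_3}\le C\sqrt\varphi .\tag{14}
$$

Next, $|h_j(\widetilde g(x))-h_j(g(x))|\le C_12^{-\alpha\bar\gamma l(x)}$. If $l(x)\ge L_4$, this is at most $C_1\varphi$. If $l(x)<L_4$, the next cube containing $x$ is not in $\mathcal T_{4,j}$, so it is less than $|h_j(g(x))|/2$. Thus, for $x\in\mathcal X$,
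$$
|h_j(g(x))|>2(C_1+C_*)\varphi\quad\Longrightarrow\quad|h_j(\widetilde g(x))-h_j(g(x))|<\tfrac12|h_j(g(x))| .\tag{15}
$$

**Step 5: conclusion.** Let $q$ be the prior conditioned on the integers of Step 1 and on the events of Steps 2–4. These events restrict the coefficients separately, so $q\in\mathcal M$. By Lemma 2, (8) and (10), $\mathrm{KL}(q\|\Pi)\le CN\varphi$.

Suppose that $x\in\mathcal X$ satisfies the hypothesis of (15) for every $j$. Then $h_j(\widetilde g(x))$ has the sign of $h_j(g(x))$ and has modulus greater than $C_*\varphi$. By (12), $\widetilde m(\widetilde g(x))=m(g(x))$. By (11) and (14), $|F_\theta(x)-F(x)|\le C\sqrt\varphi$.

The remaining inputs have probability at most $C\varphi$ by Assumption 3, and on them $|F_\theta-F|\le C$ by (11). Hence $\|F_\theta-F\|_{L^2(P)}^2\le C\varphi$ holds $q$-almost surely. Lemma 1 proves the theorem. ∎

## Appendix B. Proof of Theorem 2

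### B.1 Reduction to Testing

We use Assouad's method (Tsybakov, 2009, Chapter 2). Suppose that the class contains functions $F_\omega$, $\omega\in\{0,1\}^M$, with the following property. Changing $\omega_k$ changes the function only on a set $E_k$, these sets are disjoint, and the squared $L^2(P)$ size $v$ of each change is of order $1/N$.

For two neighboring hypotheses, the data laws have Kullback–Leibler divergence $Nv/(2\sigma^2)$. Any predictor has squared error at least $v/4$ on $E_k$ under one of the two. The inequality $\int\min(d\mathbb P,d\mathbb P')\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ then shows that the two expected errors on $E_k$ sum to at least $(v/8)e^{-Nv/(2\sigma^2)}$. Averaging over $\omega$ and summing over $k$ gives minimax risk at least $cM/N$.

For each pair in (9), put $r=1/\lceil N^{1/(s_i+b_i)}\rceil$. It suffices to construct a family with
$$
M\asymp r^{-b_i},\qquad v\asymp r^{s_i+b_i}.\tag{16}
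$$

We identify inputs with their first $d$ coordinates and use the grid of cubes of side $r$. In each dimension $p$, fix a smooth $\psi$ with values in $[0,1]$, supported in $(-\frac12,\frac12)^p$ and equal to one on $[-\frac14,\frac14]^p$. For a grid cube $I$ with center $x_I$, put $\psi_I(x)=\psi((x-x_I)/r)$. The functions $r^s\sum_I\omega_I\psi_I$ lie in a fixed $C^s$ ball.

Unless stated otherwise, $g_k(x)=x_k$ and $h_j\equiv1$. When $h_1$ is specified, we take $f_m\equiv m_1$, so that $F=\mathbb 1\{h_1\circ g\ge0\}$.

### B.2 The Smooth Terms

These are the constructions of Stone (1982) and Schmidt-Hieber (2020). For $i=1$, let every $f_m$ equal $r^\beta\sum_I\omega_I\psi_I$ on $[0,1]^K$. Then $M=r^{-K}$ and $v\asymp r^{2\beta+K}$.

For $i=3$, let $g_1=r^\alpha\sum_I\omega_I\psi_I$ on $[0,1]^d$ and $f_m(z)=z_1^{\bar\beta}$. Then $M=r^{-d}$ and $v\asymp r^{2\alpha\bar\beta+d}$. Both families satisfy (16).

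### B.3 The Gating Term

Let $\gamma\ge1$. If $K=1$, the gating term is $1/N$, which is smaller than the first term. If $K\ge2$, use the boundary perturbations of Korostelev and Tsybakov (1993):
$$
h_1(z)=z_1-\tfrac12-\tfrac14r^\gamma\sum_I\omega_I\psi_I(z_2,\dots,z_K).
$$
Both margins are at most $2t$. Moreover $M=r^{1-K}$ and $v\asymp r^{\gamma+K-1}$, as required.

For $\gamma<1$ we use a box-counting construction in the spirit of Scott and Nowak (2006). Fix a dimension $p$ and an exponent $u\in(0,1)$. Take the first $\lfloor r^{u-1}\rfloor$ layers of grid cubes along the first axis, which contain $M\asymp r^{u-p}$ cubes. Inside each one, place the concentric cube of side $r/2$. Let $\varrho$ be the distance to the union of the boundaries of these inner cubes. Let $\chi_\omega$ equal $1$ on the inner cubes with $\omega_I=1$ and $-1$ elsewhere. Then
$$
\mathrm{Leb}\{\varrho\le t\}\le Ct^u\qquad(t>0).\tag{17}
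$$
Indeed, the volume is at most $CMr^{p-1}t\le Cr^{u-1}t$ for $t\le r$, and at most $r^u+t$ for $r<t\le1$.

For every $s\in(0,1]$, the function $\chi_\omega\varrho^s$ is $s$-Hölder with constant $2$. This holds because a segment joining points of opposite signs meets $\{\varrho=0\}$.

Now take $p=K$, $u=\gamma$ and $h_1=\chi_\omega\varrho^\gamma$. Both margins follow from (17). Since $M\asymp r^{\gamma-K}$ and $v=(r/2)^K$, (16) holds.

### B.4 Projection at the Jumps

**Case $\alpha<1$.** Use the preceding construction with $p=d$ and $u=\alpha\bar\gamma$. Put
$$
g_1=\tfrac12(1+\chi_\omega\varrho^\alpha),\qquad h_1(z)=\operatorname{sign}(z_1-\tfrac12)\,|z_1-\tfrac12|^{\bar\gamma}.
$$
The latent margin is immediate. The input margin follows from (17), because $|h_1\circ g|=2^{-\bar\gamma}\varrho^{\alpha\bar\gamma}$. Here $M\asymp r^{\alpha\bar\gamma-d}$ and $v=(r/2)^d$, which is (16).

**Case $\alpha\ge1$.** We build a latent boundary with two scales. Fix $c_1\in(0,\frac14]$ with $c_1\|\partial_1\psi\|_\infty\le\frac12$, and put
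$$
\ell=c_1r^\alpha,\qquad n_0=\lfloor r^{\bar\gamma-1}\rfloor,\qquad n_1=\lfloor r^{(1-\alpha)(1-\bar\gamma)}\rfloor .
$$
Then $n_0,n_1\ge1$, $n_1\ell\le r/4$ and $n_0n_1\le C\ell^{\bar\gamma-1}$. Define the finite set
$$
\Gamma=\{(k-\tfrac12)r+j\ell:\ 1\le k\le n_0,\ 1\le j\le n_1\}\subset(0,1).
$$
Its $t$-neighborhood in $[0,1]$ has length at most
$$
\begin{cases}
2tn_0n_1, & t\le\ell,\\
n_0(n_1\ell+2t), & \ell<t\le r,\\
n_0r+t, & r<t\le1 .
\end{cases}
$$
Each expression is at most $Ct^{\bar\gamma}$ in its range. Hence
$$
h_1(z)=(-1)^{\#\{e\in\Gamma:\,e>z_1\}}\operatorname{dist}(z_1,\Gamma)^{\bar\gamma}
$$
satisfies the latent margin condition. For $\gamma<1$, it is $\gamma$-Hölder with constant $2$. For $\gamma\ge1$, the set $\Gamma$ is a single point and $h_1$ is affine.

Let
$$
g_1(x)=x_1+\ell\sum_I\omega_I\psi_I(x),
$$
where $I$ runs over the $M=n_0r^{1-d}\asymp r^{\bar\gamma-d}$ grid cubes in the first $n_0$ layers along the first axis. This function lies in a fixed $C^\alpha$ ball. As a function of $x_1$, it has derivative at least $\frac12$ and maps each grid interval onto itself. Thus $g_1(x)$ has density at most $2$, and the input margin condition follows.

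Changing $\omega_I$ from $0$ to $1$ affects $F$ only on $I$. Let $I$ be in layer $k$. Up to null sets, the label can change only where $x_1$ lies within distance $\ell$ to the left of one of the $n_1$ points of $\Gamma$ in that layer. It does change wherever
$$
\psi_I(x)=1\quad\text{and}\quad(k-\tfrac12)r<x_1<(k-\tfrac12)r+n_1\ell ,
$$
because a shift by $\ell$ then crosses exactly one point of $\Gamma$. Therefore
$$
n_1\ell(r/2)^{d-1}\le v\le n_1\ell r^{d-1},
$$
so $v\asymp r^{\alpha\bar\gamma+d-\bar\gamma}$. This is (16).

The minimax risk is thus at least a constant multiple of each of the four terms, and hence of $\varphi_N$. ∎

## Appendix C. Proof of Theorem 3

Let $O$ attain the minimum in the definition of $\delta$. For $i\in\{1,\dots,n,*\}$, put
$$
z_i^\circ=O\{W_*(x_*-x_0)+g(x_i)-g(x_*)\},\qquad\Phi_i=\Phi(z_i^\circ),\qquad\Psi_i=\mathcal P\Phi(z_i).
$$
The points $z_i^\circ$ are an isometric copy of the points $g(x_i)$. Since the kernel is isotropic, $\mu_*^\circ=\mu+\langle\Phi_*,u^\circ\rangle$, where $u^\circ$ minimizes
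$$
\sum_{i=1}^nr_i\{y_i-\mu-\langle\Phi_i,u\rangle\}^2+\lambda\|u\|^2
$$
over $\mathcal H$. Write $\Lambda=na/\lambda$. Comparison with $u=0$ gives $\sqrt a\,\|u^\circ\|\le B_y\sqrt\Lambda$.

Taylor's theorem gives $\|z_i-z_i^\circ\|_2\le\rho_0\|W-OW_*\|_{\rm op}+M_g\rho^2/2$. It follows that
$$
\mathbb E_q\|\Psi_i-\Phi_i\|\le\sqrt a\,e,\qquad e=\nu+L_\kappa\rho_0\delta+\tfrac12L_\kappa M_g\rho^2 .
$$

Define $S_i(\phi)=\phi\,\{y_i-\mu-\langle\phi,u^\circ\rangle\}$ for $\phi\in\mathcal H$. On the ball $\|\phi\|\le\sqrt a$, which contains $\Phi_i$ and $\Psi_i$,
$$
\|S_i(\phi)\|\le\sqrt aB_y(1+\sqrt\Lambda),\qquad\|S_i(\phi)-S_i(\phi')\|\le B_y(1+2\sqrt\Lambda)\|\phi-\phi'\| .
$$

Let $\mathsf A=\lambda\,\mathrm{Id}+\sum_iw_i\mathbb E_q[\Psi_i\otimes\Psi_i]$. The normal equations are
$$
\mathsf A\widehat u=\sum_iw_i(y_i-\mu)\mathbb E_q\Psi_i,\qquad\lambda u^\circ=\sum_ir_iS_i(\Phi_i).
$$
Subtracting $\mathsf Au^\circ$ from the first equation and using the second gives
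$$
\mathsf A(\widehat u-u^\circ)=\sum_iw_i\,\mathbb E_q\{S_i(\Psi_i)-S_i(\Phi_i)\}+\sum_i(w_i-r_i)S_i(\Phi_i).
$$
Since $\mathsf A\succeq\lambda\,\mathrm{Id}$, we obtain
$$
\sqrt a\,\|\widehat u-u^\circ\|\le B_y\Lambda(1+2\sqrt\Lambda)(e+\eta).
$$
Finally,
$$
\begin{aligned}
|\widehat\mu_*-\mu_*^\circ|
&\le|\langle\mathbb E_q\Psi_*,\widehat u-u^\circ\rangle|+|\langle\mathbb E_q\Psi_*-\Phi_*,u^\circ\rangle|\\
&\le B_y(\sqrt\Lambda+\Lambda+2\Lambda^{3/2})(e+\eta)\le4B_y(1+\Lambda)^{3/2}(e+\eta).
\end{aligned}
$$
This proves (6), and Minkowski's inequality gives (7). ∎

## References

Alquier, P. and Ridgway, J. (2020). Concentration of tempered posteriors and of their variational approximations. *Annals of Statistics* 48.

Castillo, I. and Randrianarisoa, T. (2024). Deep horseshoe Gaussian processes. arXiv:2403.01737.

Donoho, D. L. (1999). Wedgelets: nearly minimax estimation of edges. *Annals of Statistics* 27.

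Finocchio, G. and Schmidt-Hieber, J. (2023). Posterior contraction for deep Gaussian process priors. *Journal of Machine Learning Research* 24.

Fox, E. B. and Dunson, D. B. (2012). Multiresolution Gaussian processes. arXiv:1209.0833.

Imaizumi, M. and Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *Journal of Machine Learning Research* 23.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Annals of Statistics* 37.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Park, C. (2022). Jump Gaussian process model for estimating piecewise continuous regression functions. *Journal of Machine Learning Research* 23.

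Petersen, P. and Voigtlaender, F. (2018). Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks* 108.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48.

Scott, C. and Nowak, R. D. (2006). Minimax-optimal classification with dyadic decision trees. *IEEE Transactions on Information Theory* 52.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xu, Y. and Park, C. (2025). Deep jump Gaussian processes for surrogate modeling of high-dimensional piecewise continuous functions. arXiv:2510.21974.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. *IEEE Transactions on Information Theory* 52.
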